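\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Double robust estimation of treatment strategies over many time-points: nearly minimax rates by thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive treatment strategies are often estimated by backward recursion, for example with dynamic weighted ordinary least squares (dWOLS). The error made at one time-point is then passed on to the earlier ones. We exhibit a randomized trial with $K$ time-points, in which all working models are correct, where dWOLS needs a sample size exponential in $K$. In the same trial, a thresholded version of dWOLS needs only of the order of $\log K$ subjects. Our general result assumes binary treatments, a bounded outcome, no unmeasured confounding and well-conditioned regressions. It also assumes a linear blip model that is correct under every strategy that, on the basis of the effect modifiers, either sets the treatment or leaves it to usual care. At each time-point, either the treatment model or the treatment-free model must be correct, the latter under all these strategies, and the fitted treatment probabilities must converge at a parametric rate. No Markov or margin condition is needed. If an unknown number $m$ of the time-points matter, then with $n$ subjects the estimated strategy has regret of order $m\sqrt{(\log K)/n}$, for fixed dimension and conditioning. This rate is minimax when $2\le m\le\sqrt K$, and is within a factor of order $\sqrt{\log K}$ of minimax for larger $m$. The values and blips of all partially adaptive strategies whose rules lie in classes of bounded Vapnik--Chervonenkis dimension are estimated simultaneously at the rate $m^2\sqrt{(\log K)/n}$.
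\end{abstract}

\section{Introduction}\label{s:intro}

A central aim of precision medicine is to learn from data how treatment should respond to a patient's changing condition. An adaptive treatment strategy (ATS) expresses this as one decision rule for each of $K$ time-points. In the management of chronic diseases and in mobile health, $K$ can be comparable to the number of subjects, or larger. It is then important to know how the required sample size grows with $K$.

G-estimation (Robins, 2004) and dynamic weighted ordinary least squares (dWOLS; Wallace and Moodie, 2015) estimate an ATS through its blips, which are the effects of each treatment given the past. Their appeal is that a correct treatment model removes any need to model prognosis or the evolution of the covariates. Talbot, Moodie and Diorio (2021) adapted these methods to partially adaptive treatment strategies (PATSs), which use only some of the effect modifiers. A blip depends on the strategy that is followed afterwards. Their approach therefore requires correct blip models under two future strategies, the optimal ATS and the optimal PATS. An analyst who wishes to compare several choices of tailoring variables needs correct models under a whole family of future strategies. We show that an assumption of this kind can be used to stop errors from compounding over time.

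Finite-sample bounds for backward recursion may contain a factor exponential in $K$ (Murphy, 2005). In reinforcement learning, exponential lower bounds are known in several settings (Wang, Foster and Kakade, 2021), including some with complete trajectories and a model that is correct for the target strategy only (Jia et al, 2024; Liu, Snyder and Wei, 2026). Positive results generally model the whole conditional mean of the outcome, or the transitions. Examples are the nearly horizon-free bounds of Ren et al (2021) for time-homogeneous Markov decision processes, and the analysis of Q-learning with a growing number of stages by Cheng, Chen and Wang (2026).

The closest work concerns Markov decision processes in which the action-value function of every policy is linear. Weisz, Gy\"orgy and Szepesv\'ari (2023) discovered that such processes become tractable once the states where the action hardly matters are skipped. Tkachuk, Weisz and Szepesv\'ari (2024) applied this idea to observed trajectories, by following the observed treatment process at the skipped states. After rescaling the outcome to $[0,1]$, the bounds of Tkachuk, Szepesv\'ari and Tan (2026) require of the order of $K^5/\varepsilon^2$ subjects for accuracy $\varepsilon$, up to logarithms. Zheng (2026) addresses computational efficiency under all-policy linearity, and we claim no priority on that question. The results of Tkachuk and colleagues allow more than two treatments and use a density ratio condition where we use an eigenvalue condition, so they are not special cases of ours. However, they need the Markov property and a correct treatment-free model, which are the assumptions that G-estimation was designed to avoid.

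In this paper, we obtain a double robust estimator that needs neither assumption when the treatment model is correct. Its error is linear in the number of time-points that matter and depends on $K$ only through $\log K$. The estimator thresholds the fitted blips before they enter the pseudo-outcomes. Thresholding was proposed by Chakraborty, Murphy and Strecher (2010) and by Moodie and Richardson (2010) to reduce the bias caused by non-regularity. It is also related to pessimism (Jin, Yang and Wang, 2021) and to reverting to a baseline policy under uncertainty (Laroche, Trichelair and Tachet des Combes, 2019). Our analysis rests on two observations. First, a suitably thresholded pseudo-outcome is \emph{exactly} unbiased under a strategy that is itself covered by the blip model. Second, when the optimal ATS is estimated, the retained coefficients have a total size that is bounded independently of $K$, so the same data can be reused at every time-point.

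Section~\ref{s:notation} gives the notation and assumptions. The estimator and its error bounds are presented in Section~\ref{s:est}. Section~\ref{s:lower} shows that standard dWOLS can fail exponentially and gives a lower bound for all methods. Section~\ref{s:disc} discusses the limitations of these results.

\section{Notation and review of adaptive treatment strategy estimation}\label{s:notation}

\subsection{Notation}

We observe $n$ independent copies of $(X_1,A_1,\dots,X_K,A_K,Y)$, where $K\ge2$. Here $X_j$ denotes covariates, $A_j\in\{0,1\}$ a treatment and $Y\in[0,1]$ an outcome to be maximized. The history is $H_j=(X_1,A_1,\dots,A_{j-1},X_j)$. We refer to $\pi_j(h)=P(A_j=1\mid H_j=h)$ as \emph{usual care}; in a trial, it is the randomization probability. A strategy $d=(d_1,\dots,d_K)$ gives the probability $d_j(h)$ of treating a subject with history $h$. We make the usual causal assumptions, in which superscripts denote counterfactuals under the treatment sequence $\bar a$:
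\begin{itemize}
\item[(A.1)] \textit{Consistency}: the observed covariates and outcome equal their counterfactuals under the treatments received.
\item[(A.2)] \textit{Sequential exchangeability}: $(Y^{\bar a},X_{j+1}^{\bar a},\dots,X_K^{\bar a})$ is independent of $A_j$ given $H_j$, for all $\bar a$ and $j$.
\item[(A.3)] \textit{Positivity}: $0<\pi_j(h)<1$ for all $j$ and $h$.
\end{itemize}
The law of the data under a strategy $d$ is then obtained by replacing each $\pi_j$ with $d_j$ and keeping the other conditional distributions, of which we fix versions. Write $\E^d$ for expectation under this law, $\E=\E^\pi$, and $V(d)=\E^d[Y]$ for the value of $d$. Let $Q_j^d(h,a)$ be the mean outcome of subjects with history $h$ who receive treatment $a$ at time $j$ and follow $d$ afterwards. The blip under $d$ is
\[
\gamma_j^d(h)=Q_j^d(h,1)-Q_j^d(h,0).
\]
It depends on $d$ only through $d_{j+1},\dots,d_K$. The optimal ATS, $d^{opt}$, treats whenever its own blip is positive. It maximizes $V(d)$ and every $Q_j^d(h,a)$. The \emph{regret} of $d$ is $V(d^{opt})-V(d)$. The blips denoted $\gamma_j$ and $\gamma_j^\dagger$ by Talbot et al (2021) correspond to taking for $d$ the optimal ATS and their optimal PATS.

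Sample averages are denoted $\Pn$, and $\|\cdot\|$ is the Euclidean or operator norm. When an expectation involves fitted quantities, it is taken over a new subject with the sample held fixed, unless stated otherwise.

The following identity is standard (Kakade and Langford, 2002; Murphy, 2003; Robins, 2004).

\begin{lemma}\label{l:tel}
For any strategies $d$ and $e$,
\[
Q_j^d(h,a)-Q_j^e(h,a)=\E^e\Big[\sum_{k>j}\{d_k(H_k)-e_k(H_k)\}\gamma_k^d(H_k)\,\Big|\,H_j=h,A_j=a\Big].
\]
Likewise, $V(d)-V(e)$ is the unconditional $\E^e$-expectation of the sum over all $k$.
\end{lemma}

\begin{proof}
Put $V_k=Q_k^d(H_k,0)+d_k(H_k)\gamma_k^d(H_k)$, $V_{K+1}=Y$ and $Q_k=Q_k^d(H_k,A_k)$. Then
\[
Y+\sum_{k>j}(V_k-Q_k)=Q_j+\sum_{k\ge j}(V_{k+1}-Q_k).
\]
Under $e$, the term $V_{k+1}-Q_k$ has mean zero given $(H_k,A_k)$, and $V_k-Q_k=(d_k-A_k)\gamma_k^d$ has mean $(d_k-e_k)\gamma_k^d$ given $H_k$. This proves the first claim. For the second, take $j=1$, add $V_1-Q_1$ to both sides and use $V(d)=\E[V_1]$.
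\end{proof}

\subsection{Estimation by dWOLS}

Let the \emph{state} $S_j$ be a function of $H_j$ that contains the effect modifiers and the tailoring variables. We write $s$ for the state of a history $h$. The blip model is $\phi_j(S_j)^\top\psi_j$, where $\phi_j$ has dimension at most $p$. The treatment-free model is $F_j(H_j)^\top\beta_j$, where $F_j$ contains $\phi_j$ as a subvector. Put $Z_j=(F_j^\top,A_j\phi_j^\top)^\top$. Given fitted treatment probabilities $\hat\pi_j$, put $\hat w_j=|A_j-\hat\pi_j(H_j)|$. For $j=K,\dots,1$, standard dWOLS regresses the pseudo-outcome
\begin{equation}\label{e:std}
Y+\sum_{k>j}\{\ind(\phi_k^\top\hat\psi_k>0)-A_k\}\,\phi_k^\top\hat\psi_k
\end{equation}
on $Z_j$ with weights $\hat w_j$. This gives $(\hat\beta_j,\hat\psi_j)$, and treatment is recommended when $\phi_j^\top\hat\psi_j>0$.

\subsection{Assumptions on the working models}

We call $\sigma$ an \emph{$S$-strategy} if it has the form
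\begin{equation}\label{e:S}
\sigma_j(h)=\vartheta_j(s)\,d_j(s)+\{1-\vartheta_j(s)\}\,\pi_j(h),
\end{equation}
where $d_j(s)\in\{0,1\}$ and $\vartheta_j(s)\in[0,1]$. Thus the rule $d_j$ is applied with probability $\vartheta_j$, and usual care is given otherwise. Every deterministic PATS whose tailoring variables belong to the state is an $S$-strategy. If $\pi_j$ depends only on $S_j$, as in a trial with fixed randomization probabilities, the $S$-strategies are simply the randomized strategies based on the state.

Fix $\delta\in(0,1)$. We assume the following for some $\zeta,\xi\ge0$ and $\kappa\in(0,1]$.
\begin{itemize}
\item[(B.1)] \textit{Blip model}: for every $S$-strategy $\sigma$ and every $j$, the blip $\gamma_j^\sigma(h)$ depends on $h$ only through $s$, and there is a vector $\psi$ such that $|\gamma_j^\sigma(s)-\phi_j(s)^\top\psi|\le\zeta$ for all $s$.
\item[(B.2)] \textit{One correct nuisance model}: there are non-random functions $\pi_j^\circ(h)\in[0,1]$ such that $\max_j\Pn|\hat\pi_j-\pi_j^\circ|\le\xi$ with probability at least $1-\delta/2$. For each $j$, either $\pi_j^\circ=\pi_j$, or $Q_j^\sigma(h,0)$ is linear in $F_j(h)$ for every $S$-strategy $\sigma$.
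\item[(B.3)] \textit{Design}: $\|Z_j\|\le1$ for all histories and treatments. With $w_j=|A_j-\pi_j^\circ(H_j)|$, the matrices $\Sigma_j=\E[w_jZ_jZ_j^\top]$ and $\E[\pi_j(1-\pi_j)\phi_j\phi_j^\top]$ have all their eigenvalues at least $\kappa$.
\end{itemize}
A correct blip model has $\zeta=0$, and treatment probabilities that are fixed in advance have $\xi=0$. The correct model in (B.2) may differ between time-points, and the analyst need not know which it is.

Assumption (B.1) holds with $\zeta=0$ in each of the following cases.
\begin{itemize}
\item No treatment affects the outcome. The covariate process and the measured confounding may be arbitrary.
\item The covariates, the states and usual care are unaffected by earlier treatments, and the mean outcome is $\sum_kA_k\phi_k^\top\psi_k$ plus any function of the covariates.
\item The state is a finite controlled Markov chain, usual care depends only on the state and the blip model is saturated. The mean outcome is a sum of functions of $(S_k,A_k)$ plus any function of $X_1$.
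\end{itemize}
The first case shows that (B.1) is not a model for the effect of treatment on later covariates.

Finally, let $\rho_j\le1$ be the supremum of $|\gamma_j^\sigma(s)|$ over all states and $S$-strategies. We call time-point $j$ \emph{active} if $\rho_j>0$, and we let $m\ge1$ be an upper bound on the number of active time-points. One may always take $m=K$. The estimator does not use $m$.

\section{Estimation of treatment strategies over many time-points}\label{s:est}

\subsection{Identification with shrunken blips}

The pseudo-outcome (\ref{e:std}) contains fitted blips, which are generally nonzero even where treatment has no effect. Its conditional mean need not be the mean outcome under any strategy, so (B.1) says nothing about it. The situation is different if each fitted blip lies between zero and the truth.

\begin{lemma}\label{l:shrink}
Let $\sigma$ be as in (\ref{e:S}), and suppose that $g_k=\vartheta_k\gamma_k^\sigma$ for all $k>j$. Then
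\[
\E\Big[Y+\sum_{k>j}\{d_k(S_k)-A_k\}g_k\,\Big|\,H_j,A_j\Big]=Q_j^\sigma(H_j,A_j).
\]
For $j=0$, the unconditional mean is $V(\sigma)$.
\end{lemma}

\begin{proof}
Given $H_k$, the $k$th term has mean $(d_k-\pi_k)\vartheta_k\gamma_k^\sigma=(\sigma_k-\pi_k)\gamma_k^\sigma$. Apply Lemma~\ref{l:tel} to $\sigma$ and $\pi$.
\end{proof}

In other words, adding back only a fraction of a treatment effect amounts to changing the treatment of only a fraction of the subjects. Soft thresholding produces such a fraction without knowledge of the truth. Let $T_\lambda(x)=\operatorname{sign}(x)\max(|x|-\lambda,0)$. Considering the cases $x>\lambda$, $x<-\lambda$ and $|x|\le\lambda$ shows that
\begin{equation}\label{e:soft}
|x-y|\le\lambda\quad\Longrightarrow\quad T_\lambda(x)\text{ lies between $0$ and $y$, and }|T_\lambda(x)-y|\le2\lambda.
\end{equation}

\subsection{Combining dWOLS and thresholding}

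Let $\mathcal D_j$ be a class of $\{0,1\}$-valued rules based on $S_j$, with Vapnik--Chervonenkis (VC) dimension at most $v$. We assume the usual measurability conditions for such classes. Given a tuning constant $\eta>0$, \emph{thresholded dWOLS} performs the following steps for $j=K,\dots,1$.
\begin{enumerate}
\item Compute
\[
\tilde Y_j=Y+\sum_{k>j}\{d_k(S_k)-A_k\}g_k(S_k),\qquad L_j=1+\sum_{k>j}I_k\|\hat\psi_k\|,\qquad\lambda_j=\eta L_j.
\]
\item Regress $\tilde Y_j$ on $Z_j$ with weights $\hat w_j$ to obtain $(\hat\beta_j,\hat\psi_j)$.
\item Set $I_j=\ind(\|\hat\psi_j\|>2\lambda_j/\kappa)$ and $g_j(s)=I_j\,T_{\lambda_j}\{\phi_j(s)^\top\hat\psi_j\}$.
\item Choose a rule $d_j\in\mathcal D_j$, either in advance or from the data.
\end{enumerate}
Define $\tilde Y_0$ and $L_0$ by the formulas in step 1, and estimate the value of $d$ by $\hat V(d)=\Pn\tilde Y_0$. The procedure uses one regression per time-point, each on the whole sample.

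Our pseudo-outcome uses the same blip for the treatment that is added and the one that is removed. Talbot et al (2021) instead add a blip averaged over the non-tailoring variables. That version can be biased when treatment affects those variables. For example, take $K=2$, treatments assigned by fair coins, $X_2=A_1$, $Y=A_2X_2$ and no tailoring variables. Their first-stage pseudo-outcome is then $Y+1/2-A_2X_2=1/2$, whereas the first-stage blip under the optimal PATS is $1$.

\subsection{Double robustness}

The first theorem says that every regression estimates the true blip of one common strategy. Nothing is inherited from the later time-points except the scale $L_j$ of the pseudo-outcome.

\begin{theorem}\label{t:main}
There is a universal constant $C_0$ with the following property. Assume (A.1)--(A.3), (B.1)--(B.3) and
\begin{equation}\label{e:eta}
C_0\,\kappa^{-3/2}\Big\{\sqrt{\frac{p+v+\log(K/\delta)}{n}}+\xi+\zeta\Big\}\le\eta\le1 .
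\end{equation}
Then, on an event of probability at least $1-\delta$, the following holds simultaneously for all choices of the rules $d_j\in\mathcal D_j$. There is a data-dependent $S$-strategy $\sigma$ of the form (\ref{e:S}), with these rules, such that for all $j$ and all states:
\begin{itemize}
\item[(i)] $|\phi_j^\top\hat\psi_j-\gamma_j^\sigma|\le\lambda_j$ and $g_j=\vartheta_j\gamma_j^\sigma$;
\item[(ii)] $|g_j-\gamma_j^\sigma|\le\min(\rho_j,3\lambda_j/\kappa)$ and $I_j\|\hat\psi_j\|\le2\rho_j/\sqrt\kappa$;
\item[(iii)] $|\hat V(d)-V(\sigma)|\le\eta L_0$.
\end{itemize}
\end{theorem}

The proof uses two lemmas. The first is the population form of the double robustness of dWOLS (Wallace and Moodie, 2015; Talbot et al, 2021, Appendix B). For a bounded variable $W$, let $\Theta_j[W]=\Sigma_j^{-1}\E[w_jZ_jW]$, and let $\Psi_j[W]$ be the part of this vector that multiplies $A_j\phi_j$.

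\begin{lemma}\label{l:dr}
Under (B.3), $\|\Theta_j[W]\|\le\sup|W|/\sqrt\kappa$ and $\Psi_j[A_j\phi_j^\top\psi]=\psi$. For a bounded function $f$, we have $\Psi_j[f(H_j)]=0$ if either $f$ is linear in $F_j$ or $\pi_j^\circ=\pi_j$.
\end{lemma}

\begin{proof}
Let $\theta=\Theta_j[W]$. Since $Z_j^\top\theta$ is a weighted projection of $W$, we have $\kappa\|\theta\|^2\le\theta^\top\Sigma_j\theta\le\E[w_jW^2]\le\sup W^2$. The projection reproduces linear functions of $Z_j$, so only the case $\pi_j^\circ=\pi_j$ remains. In that case
\[
\E[w_jA_j\mid H_j]=\E[w_j(1-A_j)\mid H_j]=\pi_j(1-\pi_j).
\]
Let $\beta$ solve $\E[\pi_j(1-\pi_j)F_j(f-F_j^\top\beta)]=0$. Because $\phi_j$ is a subvector of $F_j$, the pair $(\beta,0)$ solves all the normal equations.
\end{proof}

The second lemma, proved in Appendix A, controls the sampling error. Put $\hat\Sigma_j=\Pn[\hat w_jZ_jZ_j^\top]$. Put $\Delta_j[W]=\Pn[\hat w_jZ_jW]-\E[w_jZ_jW]$ for $j\ge1$, and $\Delta_0[W]=\Pn W-\E W$.

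\begin{lemma}\label{l:conc}
Let $\epsilon=C\sqrt{\{p+v+\log(K/\delta)\}/n}+\xi$ for a suitable universal constant $C$. Under (B.2) and (B.3), with probability at least $1-\delta$,
\[
\|\hat\Sigma_j-\Sigma_j\|\le\epsilon,\qquad\|\Delta_j[Y]\|\le\epsilon,\qquad
\big\|\Delta_j[\{d_k(S_k)-A_k\}T_\lambda(\phi_k^\top\psi)]\big\|\le2\epsilon\|\psi\| .
\]
The first bound holds for all $j\ge1$. The other two hold for all $j\ge0$, $k>j$, $d_k\in\mathcal D_k$, $\lambda\ge0$ and $\psi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We work on the event of Lemma~\ref{l:conc}; the rest of the argument is deterministic. Choose $C_0$ so that (\ref{e:eta}) implies $6\epsilon\kappa^{-3/2}+2\zeta\kappa^{-1/2}\le\eta\le1$. Then $\epsilon\le\kappa/2$, so that $\|\hat\Sigma_j^{-1}\|\le2/\kappa$.

\emph{Sampling error.} We have $|\tilde Y_j|\le L_j$, and Lemma~\ref{l:conc} gives $\|\Delta_j[\tilde Y_j]\|\le2\epsilon L_j$. Let $\theta_j=\Theta_j[\tilde Y_j]$ and $\psi_j^\circ=\Psi_j[\tilde Y_j]$. The fitted coefficient vector differs from $\theta_j$ by $\hat\Sigma_j^{-1}\{\Delta_j[\tilde Y_j]-(\hat\Sigma_j-\Sigma_j)\theta_j\}$. Since $\|\theta_j\|\le L_j/\sqrt\kappa$,
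\begin{equation}\label{e:samp}
\|\hat\psi_j-\psi_j^\circ\|\le\frac2\kappa\Big(2\epsilon L_j+\frac{\epsilon L_j}{\sqrt\kappa}\Big)\le6\epsilon\kappa^{-3/2}L_j\le\lambda_j .
\end{equation}

\emph{Construction of $\sigma$.} We proceed backwards. Suppose that $\sigma_{j+1},\dots,\sigma_K$ have been defined and that $g_k=\vartheta_k\gamma_k^\sigma$ for all $k>j$. This is vacuous for $j=K$. The blip $\gamma_j^\sigma$ is then determined, and it is a function of the state by (B.1). Lemma~\ref{l:shrink} gives
\[
\E[\tilde Y_j\mid H_j,A_j]=Q_j^\sigma(H_j,0)+A_j\gamma_j^\sigma(S_j).
\]
By (B.2) and Lemma~\ref{l:dr}, the first term contributes nothing to $\psi_j^\circ$. Hence $\psi_j^\circ=\Psi_j[A_j\gamma_j^\sigma]$, and in particular $\|\psi_j^\circ\|\le\rho_j/\sqrt\kappa$.

If $\psi$ is the vector provided by (B.1), Lemma~\ref{l:dr} also gives $\|\psi_j^\circ-\psi\|\le\zeta/\sqrt\kappa$. Combining this with (\ref{e:samp}), $\|\phi_j\|\le1$ and $L_j\ge1$, we obtain
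\[
|\phi_j^\top\hat\psi_j-\gamma_j^\sigma|\le6\epsilon\kappa^{-3/2}L_j+2\zeta\kappa^{-1/2}\le\lambda_j
\]
at every state. By (\ref{e:soft}), $g_j$ lies between $0$ and $\gamma_j^\sigma$, whatever the value of $I_j$. Define $\vartheta_j=g_j/\gamma_j^\sigma$, with $0/0=0$. This is a function of the state with values in $[0,1]$, so (\ref{e:S}) defines $\sigma_j$. This completes the induction and proves (i).

\emph{Remaining claims.} By (i), $|g_j-\gamma_j^\sigma|\le|\gamma_j^\sigma|\le\rho_j$. If $I_j=1$, then $|g_j-\gamma_j^\sigma|\le2\lambda_j$ by (\ref{e:soft}). If $I_j=0$, then $|g_j-\gamma_j^\sigma|\le\|\hat\psi_j\|+\lambda_j\le3\lambda_j/\kappa$. Moreover, $I_j=1$ implies $\lambda_j\le\|\hat\psi_j\|/2$, so (\ref{e:samp}) gives $\|\hat\psi_j\|\le2\|\psi_j^\circ\|\le2\rho_j/\sqrt\kappa$. This proves (ii). Finally, $\E[\tilde Y_0]=V(\sigma)$ by Lemma~\ref{l:shrink}, and $|\Delta_0[\tilde Y_0]|\le2\epsilon L_0\le\eta L_0$. This proves (iii).
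\end{proof}

The strategy $\sigma$ is unknown, but its outcomes are close to those of $d$. Since $\lambda_k\le\eta L_0$, part (ii) shows that $\sum_k\sup_s|g_k(s)-\gamma_k^\sigma(s)|$ is at most
\[
D=\sum_{k=1}^K\min(\rho_k,3\eta L_0/\kappa).
\]
Also, $(\sigma_k-d_k)\gamma_k^\sigma=(\pi_k-d_k)(\gamma_k^\sigma-g_k)$. Lemma~\ref{l:tel} therefore gives
\begin{equation}\label{e:close}
|V(\sigma)-V(d)|\le D,\qquad|\gamma_j^\sigma-\gamma_j^d|\le2D .
\end{equation}

\subsection{Optimal adaptive strategies}

To estimate the optimal ATS, take $d_j(s)=\ind\{\phi_j(s)^\top\hat\psi_j>0\}$ in step 4. These rules lie in classes with $v=p$. Call the resulting strategy $\hat d$. We also consider the \emph{cautious} strategy $\hat d^{\,c}$, which follows $\hat d$ where $g_j\ne0$ and gives usual care elsewhere. The next theorem is our main result.

\begin{theorem}\label{t:ats}
Under the assumptions and on the event of Theorem~\ref{t:main}, this choice of rules gives $L_0\le3/\kappa$, whatever $K$. Put
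\[
R=\sum_{k=1}^K\min(\rho_k,9\eta/\kappa^2)\le9m\eta/\kappa^2 .
\]
Then
\[
V(d^{opt})-V(\hat d)\le2R,\qquad V(\hat d^{\,c})\ge\max\{\E[Y],\,V(d^{opt})-R\},
\]
and $|\phi_j^\top\hat\psi_j-\gamma_j^{d^{opt}}|\le3\eta/\kappa+R$ for all $j$ and all states.
\end{theorem}

\begin{proof}
\emph{Bound on $L_0$.} We have $d_k=1$ where $g_k>0$, and $d_k=0$ where $g_k<0$. Thus $(d_k-A_k)g_k\ge0$, and Lemma~\ref{l:shrink} gives
\begin{equation}\label{e:budget}
0\le\sum_k\E[(d_k-A_k)g_k]=V(\sigma)-\E[Y]\le1 .
\end{equation}
Suppose that $I_k=1$. Then $|g_k-\phi_k^\top\hat\psi_k|\le\lambda_k$ and $|\phi_k^\top\hat\psi_k|\le\|\hat\psi_k\|$. By (B.3),
\begin{align*}
\E[(d_k-A_k)g_k]&\ge\E[(d_k-\pi_k)\phi_k^\top\hat\psi_k]-\lambda_k
\ge\E[\pi_k(1-\pi_k)|\phi_k^\top\hat\psi_k|]-\lambda_k\\
&\ge\frac{\E[\pi_k(1-\pi_k)(\phi_k^\top\hat\psi_k)^2]}{\|\hat\psi_k\|}-\lambda_k
\ge\kappa\|\hat\psi_k\|-\lambda_k\ge\frac\kappa2\|\hat\psi_k\| .
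\end{align*}
Together with (\ref{e:budget}), this gives $L_0\le1+2/\kappa\le3/\kappa$, and hence $D\le R$.

\emph{Comparison with $d^{opt}$.} For any $x\in[0,1]$,
\[
(x-\sigma_k)\gamma_k^\sigma=(x-d_k)g_k+(x-\pi_k)(\gamma_k^\sigma-g_k)\le|\gamma_k^\sigma-g_k| ,
\]
because $(x-d_k)g_k\le0$. Take $x=d_k^{opt}$ and apply Lemma~\ref{l:tel} to $\sigma$ and $d^{opt}$. This gives $V(d^{opt})-V(\sigma)\le R$ and $0\le Q_j^{d^{opt}}-Q_j^\sigma\le R$. The regret bound now follows from (\ref{e:close}), and the blip bound from Theorem~\ref{t:main}(i).

\emph{The cautious strategy.} Where $g_k=0$, we have $(\hat d_k^{\,c}-\sigma_k)\gamma_k^\sigma=(\pi_k-d_k)g_k=0$. Elsewhere $\gamma_k^\sigma$ has the sign of $g_k$, so $(\hat d_k^{\,c}-\sigma_k)\gamma_k^\sigma=(d_k-\sigma_k)\gamma_k^\sigma\ge0$. Lemma~\ref{l:tel} gives $V(\hat d^{\,c})\ge V(\sigma)$. We have already shown that $V(\sigma)$ is at least $\E[Y]$ and at least $V(d^{opt})-R$.
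\end{proof}

Suppose that $p$, $\kappa$ and $\delta$ are fixed, that $\zeta=0$, and that the fitted treatment probabilities converge at the parametric rate $\xi=O(\sqrt{(\log K)/n})$. With $\eta$ at the lower limit in (\ref{e:eta}), Theorem~\ref{t:ats} gives
\begin{equation}\label{e:rate}
V(d^{opt})-V(\hat d)=O\Big(m\sqrt{\frac{\log K}{n}}\Big)
\end{equation}
with probability at least $1-\delta$. If that lower limit exceeds $1$, the bound is trivial. Thus of the order of $m^2(\log K)/\varepsilon^2$ subjects suffice for regret $\varepsilon$. This is $K^2(\log K)/\varepsilon^2$ when every time-point is active. When $m$ is bounded, $K$ may be exponentially large in $n$.

\subsection{Partially adaptive strategies}

Now let $\mathcal D_j$ consist of rules that use only the chosen tailoring variables, and let $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_K$. Write $\hat\psi_j^d$ for the estimate obtained when the procedure is run with the rules $d$.

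\begin{theorem}\label{t:pats}
Under the assumptions and on the event of Theorem~\ref{t:main}, for all $d\in\mathcal D$, all $j$ and all states,
\[
|\hat V(d)-V(d)|\le12\,m^2\eta\,\kappa^{-3/2},\qquad|\phi_j^\top\hat\psi_j^d-\gamma_j^d|\le21\,m^2\eta\,\kappa^{-3/2}.
\]
Any maximizer of $\hat V$ over $\mathcal D$ has value at least $\sup_{d\in\mathcal D}V(d)-24\,m^2\eta\,\kappa^{-3/2}$.
\end{theorem}

\begin{proof}
Theorem~\ref{t:main}(ii) gives $L_0\le1+2m/\sqrt\kappa\le3m/\sqrt\kappa$, and $D\le3m\eta L_0/\kappa$ by definition. By Theorem~\ref{t:main} and (\ref{e:close}), the first error is at most $\eta L_0+D\le4m\eta L_0/\kappa$. The second is at most $\eta L_0+2D\le7m\eta L_0/\kappa$. A maximizer exists because $\hat V(d)$ depends on $d$ only through its values at the observed states. The last claim follows by applying the first bound twice.
\end{proof}

Since these bounds are uniform in $d$, they apply to rules selected from the data. For instance, step 4 may regress the fitted blip on the tailoring variables and treat when the prediction is positive, as in the ``CE'' estimators of Talbot et al (2021), provided that the resulting rule lies in $\mathcal D_j$. The bounds then concern the value and blips of the rules that were selected. Backward recursion over a restricted class need not find the best member of the class (Sakaguchi, 2024), which is why the last claim uses a search over $\mathcal D$.

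\subsection{Inferences}

None of these results requires the blips to be bounded away from zero. They therefore give finite-sample confidence statements for any $K$, including at non-regular laws. For example, with probability at least $1-\delta$, the bands $\phi_j^\top\hat\psi_j^d\pm\eta L_0(1+6K/\kappa)$ cover $\gamma_j^d$ for all $j$ and $d\in\mathcal D$. On the same event, every time-point with $I_j=1$ is active. In the setting of Theorem~\ref{t:ats}, $\hat V(\hat d)-\eta L_0$ is a lower confidence bound for the value of the cautious strategy. These statements are conservative.

\section{Lower bounds}\label{s:lower}

\subsection{Scenarios}

We use two scenarios. In both, all treatments are independent fair coins and $\hat\pi_j=1/2$. The state is binary or constant, and $\phi_j=S_j/2$. Where the state is constant, we take $S_j=1$ and $F_j=1/2$. Elsewhere $F_j=(1,S_j)^\top/2$, unless stated otherwise.

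\emph{Scenario 1.} Time-point 1 has a constant state and is followed by $B$ blocks of $\ell$ time-points, where $\ell$ is odd. Throughout the first block the state is $A_1$. Throughout each later block, the state is the majority treatment of the preceding block, and $F_j=(1,A_1,S_j)^\top/2$. The outcome is $Y=(1-A_1+U)/2$, where $U\in\{0,1\}$ is an independent fair coin. Under every strategy, the first blip is $-1/2$ and all the others are zero. The blip, treatment and treatment-free models are all correct, and $m=1$.

\emph{Scenario 2.} Given $2\le m\le K$, there are $B=\lfloor m/2\rfloor$ blocks. Block $b$ starts with an entry treatment $G_b$, given at a time-point with constant state. It continues with $r=\lfloor K/B\rfloor-1\ge1$ time-points whose state is $G_b$. Any remaining time-points have a constant state and no effect. The outcome is binary, with
\begin{equation}\label{e:sc2}
P(Y=1\mid A_1,\dots,A_K)=\frac12+\tau\sum_{b=1}^B\{1-G_b+2u_bG_b(2A_{j_b}-1)\},
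\end{equation}
where $0<\tau\le1/(8B)$. The unknown parameters are $u_b\in\{0,1\}$ and the index $j_b$, which is one of the $r$ later time-points of block $b$. Entry thus has a cost, and is worthwhile only if the block contains an effective treatment. Under any $S$-strategy, the entry blips are constants, the blip at $j_b$ is $4\tau u_bG_b$, and all other blips are zero. At most $m$ time-points are active.

In both scenarios, the vector $2Z_j$ is $(1,A_j)$, $(1,S_j,A_jS_j)$ or $(1,A_1,S_j,A_jS_j)$, where the variables listed are independent fair coins. The inverses of the corresponding second moment matrices have traces $6$, $16$ and $21$. The eigenvalues of $\Sigma_j$ are therefore at least $1/168$. Also, $\E[\pi_j(1-\pi_j)\phi_j^2]\ge1/32$. Hence (A.1)--(A.3) and (B.1)--(B.3) hold with
\begin{equation}\label{e:par}
p=1,\qquad\kappa=1/200,\qquad\zeta=\xi=0 .
\end{equation}

\subsection{Results}

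\begin{theorem}\label{t:fail}
There are universal constants $c,C>0$ with the following property. For every $K\ge C$, there is a randomized trial that satisfies (A.1)--(A.3) and (B.1)--(B.3) with (\ref{e:par}), has $m=1$ and has all three working models correct. In this trial, whenever $C\log K\le n\le e^{cK}$, the strategy estimated by standard dWOLS has regret $1/2$ with probability at least $0.9$.
\end{theorem}

The proof, given in Appendix B, uses Scenario 1. Noise makes the treatments of the last block appear useful when the state is 1. Each treatment of the preceding block then appears useful as a way to reach that state, and these spurious effects grow geometrically from block to block. In contrast, Theorem~\ref{t:ats} shows that thresholded dWOLS finds an optimal strategy in this trial, with probability at least $0.9$, once $n$ exceeds a constant multiple of $\log K$. Indeed, the regret of $\hat d$ can only be $0$ or $1/2$.

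\begin{theorem}\label{t:lower}
There is a universal constant $c>0$ with the following property. Let $2\le m\le K$ and $n\ge1$. For every method of estimating a strategy, there is a law that satisfies (A.1)--(A.3) and (B.1)--(B.3) with (\ref{e:par}) and has at most $m$ active time-points. Under this law, with probability at least $1/7$, the regret of the method is at least
\[
c\,\min\Big\{1,\ m\sqrt{\frac{\log(2K/m)}{n}}\Big\}.
\]
\end{theorem}

The proof, given in Appendix C, uses Scenario 2. Fix $\delta<1/7$, $p$ and $\kappa\le1/200$. The rate (\ref{e:rate}), truncated at 1, is then minimax up to a constant when $2\le m\le\sqrt K$. For larger $m$, it is minimax up to a factor of order $\sqrt{\log K}$. An optimal strategy in Scenario 2 uses no covariates. The lower bound thus also applies to finding the best PATS in any class that contains the constant rules.

\section{Discussion}\label{s:disc}

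Correct working models make dWOLS consistent, but they do not ensure that it is accurate when there are many time-points. We have shown that, when the blip model holds for all $S$-strategies, thresholding prevents errors from compounding while preserving double robustness. The regret then grows linearly with the number of time-points that matter and only as $\sqrt{\log K}$ with their total number. Errors in the functional form of the blip, measured by $\zeta$, also enter the regret bound linearly in $m$.

The main limitation is (B.1), which is stronger than the requirement of Talbot et al (2021). It can fail when the state retains a continuous baseline covariate, because a later rule may then depend on that covariate in an arbitrary way. It can also fail when usual care responds to confounders that lie outside the state and are affected by earlier treatment. This second difficulty does not arise in trials with fixed randomization probabilities. Our proofs also use binary treatments, a bounded outcome and a known lower bound $\kappa$. We have not optimized the constants or the dependence on $\kappa$, and we report no numerical study. A practical method for choosing $\eta$ remains to be developed.

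Two gaps remain in the theory. When nearly all time-points are active, our upper and lower bounds differ by a factor of order $\sqrt{\log K}$. For PATSs, the upper bound has a factor $m^2$ where the lower bound has $m$, and the search over $\mathcal D$ may be computationally expensive. The extra factor arises because a partially adaptive rule harms some subjects, so that the terms in (\ref{e:budget}) no longer share a sign. We do not know whether the best simple strategy is in fact harder to learn than the fully adaptive one.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chakraborty, B., Murphy, S. and Strecher, V. (2010). Inference for non-regular parameters in optimal dynamic treatment regimes. \textit{Statistical Methods in Medical Research} 19, 317--343.

Cheng, M., Chen, Z. and Wang, C. D. (2026). Deformed Q-learning for high-dimensional dynamic treatment regimes. arXiv:2611.00929.

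Ingster, Y. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.

Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? \textit{International Conference on Machine Learning}.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. \textit{International Conference on Machine Learning}.

Laroche, R., Trichelair, P. and Tachet des Combes, R. (2019). Safe policy improvement with baseline bootstrapping. \textit{International Conference on Machine Learning}.

Liu, H., Snyder, B. and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.

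Moodie, E. E. M. and Richardson, T. S. (2010). Estimating optimal dynamic regimes: correcting bias under the null. \textit{Scandinavian Journal of Statistics} 37, 126--146.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. \textit{Journal of the Royal Statistical Society, Series B} 65, 331--355.

Murphy, S. A. (2005). A generalization error for Q-learning. \textit{Journal of Machine Learning Research} 6, 1073--1097.

Ren, T., Li, J., Dai, B., Du, S. S. and Sanghavi, S. (2021). Nearly horizon-free offline reinforcement learning. \textit{Advances in Neural Information Processing Systems} 34.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. \textit{Proceedings of the Second Seattle Symposium in Biostatistics}, 189--326. Springer.

Sakaguchi, S. (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

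Talbot, D., Moodie, E. E. M. and Diorio, C. (2021). Double robust estimation of partially adaptive treatment strategies. arXiv:2111.04844.

Tkachuk, V., Szepesv\'ari, C. and Tan, X. (2026). Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. \textit{Conference on Learning Theory}. arXiv:2510.03494.

Tkachuk, V., Weisz, G. and Szepesv\'ari, C. (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.

van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.

Wallace, M. P. and Moodie, E. E. M. (2015). Doubly-robust dynamic treatment regimen estimation via weighted least squares. \textit{Biometrics} 71, 636--644.

Wang, R., Foster, D. P. and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? \textit{International Conference on Learning Representations}.

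Weisz, G., Gy\"orgy, A. and Szepesv\'ari, C. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. \textit{Advances in Neural Information Processing Systems} 36.

Zheng, Z. (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.
\par}

\section*{Appendix A - Uniform control of the sampling error}

We prove Lemma~\ref{l:conc}. In this appendix, $C$ denotes a universal constant that may change between occurrences. We use the following maximal inequality, which follows from Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996). If $\mathcal G$ is a class of sets of VC dimension at most $q\ge1$, and $W$ is a bounded scalar variable, then
\[
\E\sup_{G\in\mathcal G}|(\Pn-\E)[W\ind_G]|^2\le Cq\,\E[W^2]/n,
\]
where the outer expectation is over the sample.

If $W$ is a vector with $\|W\|\le1$, summing over its coordinates shows that $\sup_G\|(\Pn-\E)[W\ind_G]\|$ has mean at most $\sqrt{Cq/n}$. Replacing one observation changes this supremum by at most $2/n$. McDiarmid's inequality then gives, with probability at least $1-\delta'$,
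\begin{equation}\label{e:vc}
\sup_{G\in\mathcal G}\|(\Pn-\E)[W\ind_G]\|\le\sqrt{Cq/n}+\sqrt{2\log(1/\delta')/n}.
\end{equation}

Let $\mathcal G_k$ consist of the sets $\{d_k(S_k)\ne A_k\}\cap\{\phi_k^\top\psi>y\}$, where $d_k\in\mathcal D_k$ and $\psi$, $y$ are arbitrary. These are intersections of sets from two classes of VC dimensions at most $v$ and $p+1$. Hence $\mathcal G_k$ has VC dimension at most $C(p+v)$. With the convention $w_0Z_0=1$, apply (\ref{e:vc}) to:
\begin{itemize}
\item $W=w_jZ_jZ_j^\top$, regarded as a vector, with $G$ the whole space, for $j\ge1$;
\item $W=w_jZ_jY$, with $G$ the whole space, for $j\ge0$;
\item $W=w_jZ_j(1-2A_k)$, with $\mathcal G=\mathcal G_k$, for $0\le j<k$.
\end{itemize}
There are at most $4K^2$ cases, so we take $\delta'=\delta/(8K^2)$. On the event in (B.2), replacing $w_j$ by $\hat w_j$ changes each sample average by at most $\Pn|\hat\pi_j-\pi_j^\circ|\le\xi$ in norm. Thus, with probability at least $1-\delta$, the first two bounds of the lemma hold and $\|\Delta_j[(1-2A_k)\ind_G]\|\le\epsilon$ for all $j<k$ and $G\in\mathcal G_k$.

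It remains to prove the third bound. If $\lambda\ge\|\psi\|$, then $T_\lambda(\phi_k^\top\psi)=0$. Otherwise,
\[
(d_k-A_k)T_\lambda(\phi_k^\top\psi)=\int_\lambda^{\|\psi\|}(1-2A_k)\ind(d_k\ne A_k)\{\ind(\phi_k^\top\psi>y)-\ind(-\phi_k^\top\psi>y)\}\,dy .
\]
Applying $\Delta_j$ under the integral gives the bound $2\epsilon\|\psi\|$. \qed

\section*{Appendix B - Exponential growth of the error of standard dWOLS}

We prove Theorem~\ref{t:fail} using Scenario 1. The odd constant $\ell$ is chosen below, and $B=\lfloor(K-1)/\ell\rfloor$. Any leftover time-points are placed at the start, with a constant state and no effect. They do not alter the later regressions, so we ignore them.

\emph{The recursion.} The weights are constant, so each fit is an ordinary least squares regression on $2Z_j$. For a variable $W$, let $\hat\Pi_j[W]=\sum_{i=1}^nc_{ij}W_i$ be the fitted coefficient of $A_jS_j$. The numbers $c_{ij}$ depend only on the treatments. Since $S_j(A_j-1/2)$ is orthogonal to $F_j$, the population coefficient is
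\[
\Pi_j[W]=\E[W\mid S_j=1,A_j=1]-\E[W\mid S_j=1,A_j=0].
\]
Let $t_j$ be the estimated blip at $S_j=1$. By (\ref{e:std}),
\[
t_j=\hat\Pi_j[Y]+\sum_{k>j}\Big\{\tfrac12|t_k|\,\hat\Pi_j[S_k]+t_k\,\hat\Pi_j[S_k(\tfrac12-A_k)]\Big\}.
\]
For $k>j$, we have $\Pi_j[S_k(1/2-A_k)]=0$. Also, $\Pi_1[S_k]=1$ for $k$ in the first block. If $k$ lies in the block that follows the block of $j$, then $\Pi_j[S_k]$ is the probability that $A_j$ decides the majority, namely
\[
\iota=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{\sqrt{2\ell}} .
\]
In all other cases with $k>j$, we have $\Pi_j[S_k]=0$. Put $a=\ell\iota/2\ge\sqrt{\ell/8}$.

Let $\mathcal E$ be the event that the sample second moment matrix of each $2Z_j$ has eigenvalues in $[1/42,4]$, and that $\hat\Pi_j[S_k]$ and $\hat\Pi_j[S_k(1/2-A_k)]$ are within $1/(8\ell)$ of their population values for all $j<k$. The population matrices have dimension at most 4 and eigenvalues at least $1/21$. Thus $\mathcal E$ holds as soon as $O(K^2)$ bounded averages are within a small constant, depending only on $\ell$, of their means. By Hoeffding's inequality, $P(\mathcal E)\ge0.95$ when $n\ge C\log K$ and $C$ is large enough. On $\mathcal E$,
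\begin{equation}\label{e:rec}
\Big|t_j-\hat\Pi_j[Y]-\frac12\sum_{k>j}|t_k|\,\Pi_j[S_k]\Big|\le\frac1{4\ell}\sum_{k>j}|t_k| .
\end{equation}

\emph{The noise.} Condition on treatments for which $\mathcal E$ holds. For $j\ge2$, both $1$ and $A_1$ are regressors, so $\hat\Pi_j[Y]=\sum_ic_{ij}(2U_i-1)/4$. The eigenvalue bounds give
\[
\frac1{4n}\le\sum_ic_{ij}^2\le\frac{42}n,\qquad\max_i|c_{ij}|\le\frac{84}n .
\]
Let $N_b$ be the sum of $|\hat\Pi_j[Y]|$ over block $b$. Its conditional mean is at most $2\ell/\sqrt n$. By Markov's inequality and a union bound, with probability at least $0.98$,
\begin{equation}\label{e:N1}
N_b\le100\cdot2^{B-b}\ell/\sqrt n\quad\text{for all }b<B .
\end{equation}
By the Berry--Esseen theorem, there is a constant $c_1>0$, not depending on $\ell$, such that $|\hat\Pi_j[Y]|\le2c_1/\sqrt n$ has probability at most $0.01$ once $n$ exceeds a universal constant. By Markov's inequality, the probability that this occurs at more than half of the time-points of the last block is at most $0.02$. Hence, with probability at least $0.98$,
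\begin{equation}\label{e:N2}
N_B\ge c_1\ell/\sqrt n .
\end{equation}
Now fix $\ell$ so that $a\ge\max(6,800/c_1)$. The events $\mathcal E$, (\ref{e:N1}) and (\ref{e:N2}) hold together with probability at least $0.9$, and we assume them from here on.

\emph{The growth.} Let $M_b$ be the sum of $|t_j|$ over block $b$, and let $\underline M_b=M_b+\dots+M_B$. Summing the lower bounds on $|t_j|$ implied by (\ref{e:rec}) over a block gives
\[
M_B\ge N_B-M_B/4,\qquad M_b\ge aM_{b+1}-N_b-\underline M_b/4\quad(b<B).
\]
We claim that, for every $b$,
\[
M_b\ge2^{B-b-1}c_1\ell/\sqrt n\qquad\text{and}\qquad\underline M_b\le2M_b .
\]
For $b=B$, this follows from (\ref{e:N2}). Suppose that it holds for $b+1$. Then (\ref{e:N1}) and the choice of $a$ give $N_b\le aM_{b+1}/2$. Also, $\underline M_b\le M_b+2M_{b+1}$. Therefore
\[
\tfrac54M_b\ge\tfrac12(a-1)M_{b+1}\ge\tfrac52M_{b+1},
\]
so that $M_b\ge2M_{b+1}$. Both parts of the claim follow for $b$.

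Finally, $\hat\Pi_1[Y]$ is a difference of two averages of $Y$, so it is at least $-1$. By (\ref{e:rec}),
\[
t_1\ge-1+\frac{M_1}2-\frac{\underline M_1}{4\ell}\ge-1+\frac{M_1}4\ge-1+\frac{2^{B-4}c_1\ell}{\sqrt n}.
\]
This is positive when $n\le e^{cK}$, for $c$ small enough and $K$ large enough. Standard dWOLS then recommends $A_1=1$. The value of this recommendation is $1/4$, whereas the optimal value is $3/4$. \qed

\section*{Appendix C - Minimax lower bound}

We prove Theorem~\ref{t:lower} using Scenario 2 and the second moment method for sparse alternatives (Ingster and Suslina, 2003). Take
\[
\tau=\min\Big\{\frac1{8B},\ \sqrt{\frac{\log(1+r)}{11n}}\Big\}.
\]
The probability in (\ref{e:sc2}) then lies in $[1/4,3/4]$. Give the parameters $u_b$ and $j_b$ independent uniform priors.

The largest possible contribution of block $b$ to (\ref{e:sc2}) is $\tau$ if $u_b=0$, and $2\tau$ if $u_b=1$. These maxima can be attained in all blocks at once, and choosing $G_b\ne u_b$ loses at least $\tau$. The regret of an estimated strategy $\hat d$ is therefore at least $\tau N$, where
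\[
N=\sum_{b=1}^B\E^{\hat d}[\ind(G_b\ne u_b)]\in[0,B].
\]
The history consists of the earlier treatments only. The law of the treatments under a given strategy thus does not depend on the unknown parameters. Drawing $G_b$ under $\hat d$ is consequently a randomized test of $u_b=0$ against $u_b=1$.

Fix $b$ and the parameters of the other blocks. Let $P_0$ be the law of one subject when $u_b=0$, and let $q$ be the corresponding probability in (\ref{e:sc2}). Let $P_j$ be the law when $u_b=1$ and $j_b=j$. Then
\[
\int\frac{dP_j}{dP_0}\frac{dP_{j'}}{dP_0}\,dP_0=1+\E\Big[\frac{4\tau^2G_b(2A_j-1)(2A_{j'}-1)}{q(1-q)}\Big].
\]
Since $q$ does not depend on $A_j$ or $A_{j'}$, this equals $1$ when $j\ne j'$. When $j=j'$, it is at most $1+11\tau^2$, because $q(1-q)\ge3/16$ and $\E[G_b]=1/2$. The chi-squared divergence of the mixture $r^{-1}\sum_jP_j^n$ from $P_0^n$ is thus at most
\[
\frac{(1+11\tau^2)^n-1}{r}\le\frac{e^{11n\tau^2}-1}{r}\le1 .
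\]
Their total variation distance is at most $1/2$, so any test errs with probability at least $1/4$ under the prior.

Averaging over the prior and the sample, $N$ has mean at least $B/4$. Since $N\le B$, the event $N\ge B/8$ has probability at least $1/7$. The same is then true under at least one value of the parameters. On this event the regret is at least $B\tau/8$. Finally, $B\ge m/3$ and $1+r\ge\max(2,K/m)$, so that $\log(1+r)\ge\frac12\log(2K/m)$. This gives the stated bound. \qed

\end{document}
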